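# Real-Time Storage Control with a Look-Ahead Gap Bound That Is Sharp for Ideal Batteries

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study a residential battery that buys from and sells to the grid under arbitrary loads, renewable generation and bounded nonnegative prices. The benchmark is the $T$-slot look-ahead policy that restores the battery level in every frame. We give a real-time algorithm whose long-run cost exceeds the benchmark by at most $\Lambda\Gamma^2T/(8\tilde B)$ per slot, where $\Lambda$ is the price spread net of losses and entry costs, $\Gamma$ is the rate limit, and $\tilde B$ is the usable capacity. This is at most one eighth of the bound of Li and Dong for the same model. Without entry costs, the algorithm is deterministic and $\tilde B$ is the full capacity. With them, the bound holds in expectation and at most $4\Gamma$ of capacity is reserved. The bound is exactly minimax, even among randomized policies, for a lossless battery with no degradation cost, equal rate limits and a non-binding selling limit, when $T$ is even and the capacity is a multiple of $\Gamma T/2$. A second algorithm attains the same long-run bound for all $T$ at once.

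**Index Terms**—Energy storage, energy selling, real-time control, Lyapunov optimization, look-ahead policy, minimax gap

## I. Introduction

A household battery earns money by moving energy from cheap slots to expensive ones. Its controller must act before later prices, loads and renewable outputs are known, often without a reliable statistical model. One way to assess such a controller is to divide time into frames of $T$ slots and compare it with a policy that sees each frame in advance.

Li and Dong [1] made this comparison for a model with energy selling, conversion losses and two kinds of degradation cost. Their Theorem 1 bounds the long-run gap of a Lyapunov controller by $GT/V$, where $G$ depends on the rate limits and the largest admissible $V$ grows linearly with capacity. The theorem does not say how much of this gap is caused by causality and how much by the controller. In this paper, we reduce the bound by a factor of at least eight and show that the new constant cannot be reduced further.

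### A. Related Works

Look-ahead guarantees of order $T/V$ come from Neely's work on Lyapunov optimization [2], including applications to trading [3] and inventory control [4]. Lyapunov storage controllers for stochastic inputs appear in [5], [6]. The closest work to ours is [1], which extends the buying-only design of [7]. Benchmarks that must be feasible over windows also arise in constrained online learning [8].

Other guarantees use different benchmarks or input models. Competitive ratios for purchasing with storage are obtained in [9], [10]. Recent papers bound regret against classes of storage policies [11], regret under i.i.d. prices [12], and performance under a lifetime degradation budget [13]. We know of no earlier result that gives the optimal constant for the problem in [1].

Several of our tools are borrowed. Quadratic terms in Lyapunov decision rules appear in [14], [15]. The dual treatment of a convex function of a time average follows [16], using online gradient ascent [17]. Our rounding is a probabilistic form of the opposite-ordering rule for balancing row sums [18], [19]. Combining online algorithms by exponential weights is done in [20], [21]. What is new here is a position-dependent quadratic weight, the resulting frame inequality, and a lower bound with the same constant.

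### B. Contributions

All results assume bounded nonnegative prices and frames with zero net change of stored energy.

- Theorem 1 gives the long-run bound $\Lambda\Gamma^2T/(8\tilde B)$ for the model of [1]. The usage cost does not enter this bound. Without entry costs, it holds for every capacity and initial level. With entry costs, it holds in expectation and requires a small margin at both ends of the battery.
- Theorem 2 gives a lower bound for all real-time policies when the rate limits are equal, the selling limit does not bind, and there is no usage cost. If there are also no losses or entry costs, $T$ is even, and the capacity is a multiple of $\Gamma T/2$, the two long-run bounds coincide.
- Theorem 3 removes the need to know $T$. Proposition 2 handles entry costs deterministically, with a constant tending to $1/8$ as $T$ and the ratio of capacity to $\Gamma T$ grow.

### C. Organization and Notations

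Sections II and III give the model and reduce it to one decision per slot. Section IV describes the algorithm, Section V states the guarantees, Section VI evaluates them, and Section VII concludes. Proofs are in the appendices. We write $[a]^+=\max\{a,0\}$, and $\Pi_I$ for projection onto an interval $I$.

| Symbol | Meaning |
|---|---|
| $T_o=MT$ | horizon of $M$ frames, each of $T\ge2$ slots |
| $B$, $\tilde B$ | real and virtual capacity |
| $b_t$, $s_t$ | real and virtual level |
| $X_t$, $x_t$, $y_t$ | real, virtual and benchmark level change |
| $r$, $d$, $\Gamma$ | largest rise, largest fall, and $\max\{r,d\}$ |
| $\underline\lambda$, $\overline\lambda$, $\Lambda$ | effective price limits and their difference |
| $L$ | largest slope of the usage cost |

## II. System Model

We use the model of [1].

*1) Energy flows:* In slot $t$ the controller observes the load $W_t$, the renewable output $S_t$, and the buying and selling prices $P_{b,t}$ and $P_{s,t}$. The amount $S_{w,t}=\min\{W_t,S_t\}$ serves the load directly. The controller buys $E_t$ and stores $Q_t$ of it. It stores $S_{c,t}$ and sells $S_{s,t}$ of the remaining renewable output. It discharges $F_{d,t}$ to the load and $F_{s,t}$ to the grid. These controls are nonnegative and satisfy

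$$
\begin{gathered}
S_{c,t}+S_{s,t}\le S_t-S_{w,t},\qquad F_{s,t}+S_{s,t}\le U_{\max},\qquad Q_t\le E_t,\\
S_{c,t}+Q_t\le R_{\max},\qquad F_{d,t}+F_{s,t}\le D_{\max},\\
(S_{c,t}+Q_t)(F_{d,t}+F_{s,t})=0,\qquad W_t=E_t-Q_t+S_{w,t}+F_{d,t}.
\end{gathered}\tag{1}
$$

*2) Prices:* We assume $0\le P_0\le P_{s,t}\le P_{b,t}\le P_1$ for known constants $P_0,P_1$. Surplus that cannot be sold is free to store, so we allow $P_0>0$ only if $S_t-W_t\le U_{\max}$ for all $t$. The choice $P_0=0$ is always allowed. The inputs are otherwise arbitrary.

*3) Battery storage:* Let $B=B_{\max}-B_{\min}$, and measure the level $b_t$ from $B_{\min}$. With efficiencies $\eta_c,\eta_d\in(0,1]$,

$$
b_{t+1}=b_t+X_t\in[0,B],\qquad X_t=\eta_c(S_{c,t}+Q_t)-(F_{d,t}+F_{s,t})/\eta_d. \tag{2}
$$

Put $r=\eta_cR_{\max}>0$, $d=D_{\max}/\eta_d>0$ and $\Gamma=\max\{r,d\}$. The *entry cost* of a slot is $C_e(X_t)$, where $C_e(x)=C_{\rm rc}1_{\{x>0\}}+C_{\rm dc}1_{\{x<0\}}$ and $C_{\rm rc},C_{\rm dc}\ge0$. The *usage cost* $C$ is continuous, convex and nondecreasing on $[0,\Gamma]$, with $L=C'(\Gamma)<\infty$.

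## III. Problem Formulation

The average system cost is

$$
u=\frac1{T_o}\sum_{t=0}^{T_o-1}\big[P_{b,t}E_t-P_{s,t}(F_{s,t}+S_{s,t})+C_e(X_t)\big]+C\Big(\frac1{T_o}\sum_{t=0}^{T_o-1}|X_t|\Big). \tag{3}
$$

Frame $m$ consists of slots $mT,\dots,(m+1)T-1$. A schedule for a frame is *neutral* if its level changes sum to zero. Let $u_m^{\rm opt}$ be the minimum of (3), taken over frame $m$ alone, among neutral schedules satisfying (1).

We do not impose the capacity limit on this benchmark, which only strengthens the upper bounds. The lower bound uses benchmark schedules that fit in the battery.

A real-time policy uses current and past inputs, may randomize, and always satisfies (1) and (2). The inputs do not depend on its random choices. The gap and the minimax gap are

$$
\mathcal G=\mathbb E[u]-\frac1M\sum_{m=0}^{M-1}u_m^{\rm opt},\qquad \mathcal G_M^*=\inf_{\text{policies}}\ \sup_{\text{inputs}}\ \mathcal G .
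$$

*Remark:* Some balance condition is necessary, since a benchmark that may empty a newly charged battery in every frame receives free energy. The proof of [1, Theorem 1] compares with frames of net change $\Delta_a/M$, and [1] recommends $\Delta_a=0$. This is our convention.

Other conventions reduce to it. If a frame has net change $\delta_m>0$, scaling down its charges makes it neutral at no extra cost. If $\delta_m<0$, scaling down its discharges costs at most $P_1|\delta_m|$. Our upper bounds therefore hold against such frames after adding $P_1\sum_m[-\delta_m]^+/T_o$. This term is at most $P_1|\Delta_a|/T_o$ for the frames of [1]. It is at most $P_1B/T_o$ for a feasible policy that carries its level between frames and never ends a frame higher than it began.

### A. Summary of Our Approach

We express the cost of a slot as a function of the level change and convexify it. A virtual battery then follows a drift-plus-cost rule with an extra quadratic term. The weight of this term follows the distance that a neutral schedule can be from its starting level, so it peaks at mid-frame. If there are entry costs, the virtual decisions are rounded without bias and with bounded cumulative error.

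### B. Problem Transformation

Let $z(x)=x/\eta_c$ for $x\ge0$ and $z(x)=\eta_dx$ for $x<0$. Define

$$
\begin{aligned}
g_t(n)&=P_{b,t}[n]^+-P_{s,t}\min\{[-n]^+,U_{\max}\},\\
f_t(x)&=g_t\big(W_t-S_t+z(x)\big)+C_e(x),\\
I_t&=[-d_t,r],\qquad d_t=\min\{D_{\max},[W_t-S_t]^++U_{\max}\}/\eta_d,
\end{aligned}
$$

and

$$
\underline\lambda=\frac{P_0}{\eta_c}+\frac{C_{\rm rc}}r,\qquad \overline\lambda=\eta_dP_1-\frac{C_{\rm dc}}d,\qquad \Lambda=\overline\lambda-\underline\lambda .
$$

**Lemma 1.** The level changes allowed by (1) form the interval $I_t$. The least energy and entry cost of a change $x$ is $f_t(x)$. Moreover,

$$
f_t(x)-f_t(0)\ge\underline\lambda x\quad(x\ge0),\qquad f_t(x)-f_t(0)\ge\overline\lambda x\quad(x\le0). \tag{4}
$$

*Proof:* See Appendix A, which also gives the minimizing controls.

If $\Lambda\le0$, then by (4) no neutral schedule improves on an idle battery. We assume $\Lambda>0$ from now on.

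Entry costs make $f_t$ nonconvex. Let $\ell_t^+\in(0,r]$ and $\ell_t^-\in[-d_t,0)$ minimize $(f_t(x)-f_t(0))/|x|$ on their respective intervals. The negative side is omitted if $d_t=0$. Obtain $\hat f_t$ from $f_t$ by linear interpolation on $[\ell_t^-,0]$ and on $[0,\ell_t^+]$.

**Lemma 2.** The function $\hat f_t$ is convex and piecewise linear, and $\hat f_t\le f_t$, with equality if there are no entry costs. Its slopes are at least $\underline\lambda$ for $x>0$ and at most $\overline\lambda$ for $x<0$.

*Proof:* See Appendix A.

## IV. Real-Time Bidirectional Control Algorithm

Set $\sigma=0$ if $C_{\rm rc}=C_{\rm dc}=0$, and $\sigma=r+d$ otherwise. We require

$$
\tilde B:=B-2\sigma>0,\qquad \sigma\le b_0\le B-\sigma. \tag{5}
$$

This is no restriction when $\sigma=0$. Put $c=\Lambda/\tilde B$.

### A. Control of the Virtual Battery

Let $a_i=\min\{i,T-i\}$. For $t=mT+i$ with $0\le i<T$, define

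$$
\kappa_t=\tfrac12(a_i+a_{i+1}),\qquad k_t=\kappa_t+\tfrac12 .
$$

Then $1\le k_t\le T/2$. For even $T$, the weights $k_t$ in a frame are $1,2,\dots,T/2,T/2,\dots,2,1$.

Given a usage price $\mu_t\ge0$, let $h_t(x)=\hat f_t(x)+\mu_t|x|$. The virtual battery follows

$$
x_t=\arg\min_{x\in I_t}\Big\{h_t(x)-(\overline\lambda-cs_t)x+\frac{ck_t}2x^2\Big\},\qquad s_{t+1}=s_t+x_t. \tag{6}
$$

On each linear piece of $h_t$, this is a scalar quadratic problem with an explicit solution. For a step size $\alpha>0$, the usage price is updated by

$$
\gamma_t\in\arg\min_{\gamma\in[0,\Gamma]}\{C(\gamma)-\mu_t\gamma\},\qquad \mu_{t+1}=\Pi_{[0,L]}\big(\mu_t+\alpha(|x_t|-\gamma_t)\big). \tag{7}
$$

Define the marginal price

$$
p_t=\overline\lambda-c(s_t+k_tx_t). \tag{8}
$$

**Lemma 3.** Under (6),

$$
h_t(x_t)-h_t(y)\le p_t(x_t-y)\qquad\text{for all }y\in I_t. \tag{9}
$$

If $s_t\in[0,\tilde B]$, then $s_{t+1}\in[0,\tilde B]$ and $|h_t(x_t)-h_t(0)|\le\overline\lambda\Gamma$.

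*Proof:* See Appendix B.

### B. Feasible Control of the Real Battery

If $\sigma=0$, take $X_t=x_t$. Otherwise, take $X_t=x_t$ unless $x_t$ lies strictly between $0$ and some $\ell\in\{\ell_t^-,\ell_t^+\}$. In that case, round as follows.

Let $\theta=x_t/\ell$. Let $e$ be the sum of $|X_{t'}|-|x_{t'}|$ over earlier slots in which $x_{t'}$ has the same sign as $x_t$. Choose a quantile $\vartheta$ with $\Pr(e<\vartheta)\le\theta\le\Pr(e\le\vartheta)$, and set

$$
X_t=\ell\ \text{ if } e<\vartheta,\qquad X_t=0\ \text{ if } e>\vartheta. \tag{10}
$$

If $e=\vartheta$, randomize between these two values so that $\Pr(X_t=\ell)=\theta$ overall.

The probabilities refer only to the controller's own random choices, which do not affect $\{x_t\}$. The controller can therefore maintain the distribution of $e$. It gains at most one atom per slot.

**Proposition 1.** Assume (5) and $s_0=b_0-\sigma$. Let $x_t\in I_t$ be any deterministic sequence that keeps $s_t\in[0,\tilde B]$. Then $\mathbb E f_t(X_t)=\hat f_t(x_t)$, and on every sample path

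$$
X_t\in I_t,\qquad b_t\in[0,B],\qquad \sum_t|X_t|\le\sum_t|x_t|+\sigma .
$$

*Proof:* See Appendix C.

> **Algorithm 1.** Set $s_0=b_0-\sigma$ and $\mu_0=0$. In slot $t$:
> 1. Form $\hat f_t$ from the current inputs.
> 2. Compute $x_t$ and $s_{t+1}$ by (6), and $\mu_{t+1}$ by (7).
> 3. Obtain $X_t$ as above, and apply the controls of Lemma 1.

## V. Performance Analysis

### A. Upper Bound

The constant comes from the next inequality. Let $\Phi(s)=\overline\lambda s-cs^2/2$.

**Lemma 4.** Let $\{x_t\}$ be any real sequence, with $s_{t+1}=s_t+x_t$ and $p_t$ given by (8). If $|y_t|\le\Gamma$ and $\sum_ty_t=0$ over frame $m$, then

$$
\sum_{t\in\text{frame }m}p_t(x_t-y_t)\le\Phi(s_{(m+1)T})-\Phi(s_{mT})+\frac{c\Gamma^2}2\Big\lfloor\frac{T^2}4\Big\rfloor .
$$

*Proof:* See Appendix D.

**Theorem 1.** Assume (5). For all inputs allowed in Section II, Algorithm 1 is feasible and satisfies

$$
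\mathcal G\le\frac{\Lambda\Gamma^2\lfloor T^2/4\rfloor}{2T\tilde B}+\frac{\overline\lambda\tilde B+L\sigma}{T_o}+\frac{L^2}{2\alpha T_o}+\frac{\alpha\Gamma^2T}2. \tag{11}
$$

The last two terms are omitted if $L=0$. Otherwise, the choice $\alpha=L/(\Gamma\sqrt{TT_o})$ makes their sum $L\Gamma/\sqrt M$. Hence, uniformly over the inputs,

$$
\limsup_{M\to\infty}\mathcal G\le\frac{\Lambda\Gamma^2T}{8\tilde B}. \tag{12}
$$

*Proof:* See Appendix E.

For comparison, take $P_1=P_b^{\max}$ and $\Delta_a=0$. The best long-run bound in [1, Theorem 1] is

$$
\frac{GT}{V_{\max}}=\frac{\big(P_1+L/\eta_d+[L/\eta_d-P_s^{\min}]^+\big)\,\Gamma^2T}{B-r-d-2\Gamma/\eta_d}, \tag{13}
$$

and it requires a positive denominator. That denominator is at most $\tilde B$, and the price factor is at least $\Lambda$. So (12) is at most one eighth of (13), and the improvement is unbounded as $L$ grows.

Removing $L$ from the limit slows the transient from order $M^{-1}$ to order $M^{-1/2}$ when $L>0$. A fixed $\alpha$ retains the faster transient and adds $\alpha\Gamma^2T/2$ to the limit.

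### B. Lower Bound

In this subsection we assume

$$
r=d=\Gamma,\qquad U_{\max}\ge D_{\max},\qquad C\equiv0. \tag{14}
$$

Such a battery is *ideal* if, in addition, $\eta_c=\eta_d=1$ and $C_{\rm rc}=C_{\rm dc}=0$.

**Theorem 2.** Assume (14). Let $q=\lfloor T/2\rfloor$ for an ideal battery and $q=\lfloor T/3\rfloor$ otherwise. Suppose $q\ge1$ and $H:=q\Gamma\le B$. Then, for all integers $n,M\ge1$,

$$
\mathcal G_M^*\ge\frac{\Lambda H^2}{2TB}\Big[1-\Big(1-\frac B{nH}\Big)^2\Big]-\frac{\overline\lambda B}{T_o}. \tag{15}
$$

This remains true if $P_{s,t}<P_{b,t}$ is required, as in [1].

*Proof:* See Appendix F.

Taking $n=B/H$ and using Theorem 1 with $\tilde B=B$ gives the exact value.

**Corollary 1.** For an ideal battery, with $T$ even and $B$ a positive integer multiple of $\Gamma T/2$,

$$
\lim_{M\to\infty}\mathcal G_M^*=\frac{(P_1-P_0)\,\Gamma^2\,T}{8B}.
$$

For an ideal battery with even $T$ and any other $B\ge H$, let $n$ be an integer nearest to $B/H$. The long-run lower bound is then at least $1-1/(4n^2)$ times (12).

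For a non-ideal battery satisfying (14), with $T$ divisible by $3$ and $B$ a multiple of $\Gamma T/3$, the long-run lower bound is $\Lambda\Gamma^2T/(18B)$. There (12) is optimal within a factor $9B/(4\tilde B)$.

*Remark:* The usual linear threshold rule does not attain the constant $1/8$. Take an ideal battery, even $T$, and $0<b_0<B-T\Gamma$. Suppose the rule charges at full rate when the price is below $P_1-cb_t$ and discharges at full rate when it is above. Offer prices just below the threshold for one frame and just above it for the next, and repeat. As the offset vanishes, the rule makes no profit. The prices in each frame form an arithmetic progression with step $c\Gamma$, on which look-ahead earns $c\Gamma^2T^2/4$. The worst-case gap of this rule is thus at least twice (12).

### C. Unknown Frame Length

Unlike the controller of [1], Algorithm 1 uses $T$. The following version does not.

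> **Algorithm 2.** For each $j=2,\dots,T_o$, simulate (6) with frame length $j$ and a common price $\mu_t$, obtaining levels $s_t^j$ and decisions $x_t^j$. Start with $s_0^j=s_0=b_0-\sigma$, $\mu_0=0$ and uniform weights $w_0^j$. In slot $t$:
> 1. Set $\bar x_t=\sum_jw_t^jx_t^j$, $s_{t+1}=\Pi_{[0,\tilde B]}(s_t+\bar x_t)$ and $x_t=s_{t+1}-s_t$.
> 2. Set $w_{t+1}^j\propto w_t^j\exp(-\beta h_t(x_t^j))$, normalized to sum to one.
> 3. Use $x_t$ in (7) and in Step 3 of Algorithm 1.

**Theorem 3.** Assume (5). Let $A=\overline\lambda^2\Gamma(\Gamma+4\tilde B)$ and $\beta=\sqrt{2\ln T_o/(AT_o)}$. If $L>0$, let $\alpha=L/(\Gamma\sqrt{T_o})$. Algorithm 2 is feasible, and for all allowed inputs and every $T\ge2$ dividing $T_o$,

$$
\mathcal G\le\frac{\Lambda\Gamma^2\lfloor T^2/4\rfloor}{2T\tilde B}+\frac{\overline\lambda\tilde B+L\sigma}{T_o}+\frac{L\Gamma(T+1)}{2\sqrt{T_o}}+\sqrt{\frac{2A\ln T_o}{T_o}} .
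$$

In particular, it satisfies (12) for every fixed $T$.

*Proof:* See Appendix G.

### D. Deterministic Control with Entry Costs

For long frames and much larger batteries, randomization is not needed to approach the constant $1/8$.

**Proposition 2.** Suppose $B>(T+1)\Gamma$ and $b_0$ is at least $(T+1)\Gamma/2$ from both $0$ and $B$. For any entry costs, there is a feasible deterministic policy such that, uniformly over the allowed inputs,

$$
\limsup_{M\to\infty}\mathcal G\le\frac{\Lambda\Gamma^2\,(T+20\sqrt T)}{8\,(B-(T+1)\Gamma)} .
$$

*Proof:* See Appendix H.

## VI. Numerical Comparison

We evaluate the bounds at the default parameters of [1]: $B=3$ kWh, $R_{\max}=D_{\max}=0.15$ kWh, $\eta_c=\eta_d=0.98$, $C_{\rm rc}=C_{\rm dc}=0.001$ and $C(x)=0.1x^2$. We take $P_1=0.118$, $P_s^{\min}=0.9\times0.063$ and $P_0=0$.

Then $\Lambda\approx0.1023$ and $\tilde B\approx2.400$. In dollars per slot, (13) is about $1.46\times10^{-3}\,T$ and (12) is about $1.25\times10^{-4}\,T$, a ratio of about $11.7$. These figures compare worst-case guarantees. We have not simulated typical inputs.

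## VII. Conclusion

A quadratic weight that peaks at mid-frame reduces the long-run bound of [1] by a factor of at least eight, in expectation when entry costs are present. For ideal batteries with even $T$ and capacity a multiple of $\Gamma T/2$, the resulting gap is the least that any real-time policy can guarantee. The exact gap remains undetermined for odd $T$, other capacities, unequal rate limits, and fixed positive losses or degradation costs.

## Appendix A: Proofs of Lemmas 1 and 2

We omit the index $t$.

*Lemma 1.* Let $N=[W-S]^+$ and $O=[S-W]^+$. Charging and discharging exclude each other, so a change $x$ forces $S_c+Q-F_d-F_s=z(x)=:z$. The balance equation reads $E=N+Q-F_d$, so $Q\le E$ means $F_d\le N$. With the rate and selling limits, this gives $x\in I$.

Put $n=W-S+z$ and $Y=F_s+S_s\in[0,U_{\max}]$. Then $E-Y=N+z-S_c-S_s\ge n$. Since $g$ is nondecreasing with slopes at most $P_b$,

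$$
g(n)\le g(E-Y)\le g(-Y)+P_bE=P_bE-P_sY .
$$

Conversely, for $x\in I$ choose

$$
\begin{gathered}
S_c=\min\{[z]^+,O\},\quad Q=[z]^+-S_c,\quad F_d=\min\{[-z]^+,N\},\quad F_s=[-z]^+-F_d,\\
S_s=\min\{O-S_c,\,U_{\max}-F_s\},\qquad E=N+Q-F_d .
\end{gathered}
$$

These controls satisfy (1) and give $E=[n]^+$ and $Y=\min\{[-n]^+,U_{\max}\}$. They attain $f(x)$ and never buy and sell in the same slot.

For $0<x\le r$, the price assumptions make the slopes of $g$ on $[W-S,\infty)$ at least $P_0$. Hence $f(x)-f(0)\ge P_0x/\eta_c+C_{\rm rc}\ge\underline\lambda x$. For negative $x\in I$, we have $f(x)-f(0)\ge\eta_dP_1x+C_{\rm dc}\ge\overline\lambda x$. ∎

*Lemma 2.* The function $\varphi(x)=g(W-S+z(x))$ is convex and piecewise linear, because $g$ is convex and nondecreasing and $z$ is convex. On $(0,r]$ we have $f=\varphi+C_{\rm rc}$. Near zero, the ratio defining $\ell^+$ either tends to infinity or is constant, so its minimum is attained.

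By minimality, the line through $(0,f(0))$ and $(\ell^+,f(\ell^+))$ lies below $f$ on $[0,r]$. Its slope is therefore at most every slope of $f$ beyond $\ell^+$. Thus $\hat f\le f$ and $\hat f$ is convex on $[0,r]$. The negative side is symmetric. At zero,

$$
\hat f'(0-)\le\varphi'(0-)\le\varphi'(0+)\le\hat f'(0+),
$$

so $\hat f$ is convex on $I$. The slope bounds follow from convexity and (4) at $\ell^\pm$. Without entry costs $f$ is convex, so its chords also lie above it, and $\hat f=f$. ∎

## Appendix B: Proof of Lemma 3

The derivative of the smooth part of (6) at $x_t$ is $-p_t$. Hence (9) is the first-order optimality condition. Put $\zeta=h_t(x_t)-h_t(0)$. Taking $y=0$ gives $\zeta\le p_tx_t$.

If $x_t>0$, then $\zeta\ge\underline\lambda x_t$ by Lemma 2, so $p_t\ge\underline\lambda$. This says $s_t+k_tx_t\le\tilde B$, and $k_t\ge1$ gives $s_{t+1}\le\tilde B$. Also $p_t\le\overline\lambda$, so $0\le\zeta\le\overline\lambda\Gamma$.

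If $x_t<0$, then $\zeta\ge\overline\lambda x_t$, so $p_t\le\overline\lambda$. This says $s_t+k_tx_t\ge0$, and hence $s_{t+1}\ge0$. Also $p_t\ge\underline\lambda\ge0$, so $-\overline\lambda\Gamma\le\zeta\le0$. ∎

## Appendix C: Proof of Proposition 1

The case $\sigma=0$ follows from Lemma 2. Otherwise, in a rounded slot,

$$
\mathbb Ef_t(X_t)=\theta f_t(\ell)+(1-\theta)f_t(0)=\hat f_t(x_t),\qquad \mathbb E|X_t|=|x_t| .
$$

In every other slot, $X_t=x_t$ and $f_t(x_t)=\hat f_t(x_t)$. In both cases $X_t\in I_t$.

Let $e^+$ and $e^-$ be the accumulated errors for charging and discharging. Both have mean zero. We claim that the support of $e^+$ always has diameter at most $r$. This holds initially.

Consider a rounded charging slot and two outcomes with previous errors $e,e'$. If they receive the same decision, their difference is unchanged. If the first receives $\ell$ and the second receives $0$, then $e\le e'$ by (10). Their new difference is $e-e'+\ell\in[\ell-r,\ell]\subseteq[-r,r]$. This proves the claim.

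A mean-zero variable whose support has diameter at most $r$ is bounded in absolute value by $r$. So $|e^+|\le r$, and likewise $|e^-|\le d$. The remaining assertions follow from

$$
b_t=\sigma+s_t+e^+-e^-,\qquad \sum_t(|X_t|-|x_t|)=e^++e^-. \qquad∎
$$

## Appendix D: Proof of Lemma 4

Number the slots of the frame $0,\dots,T-1$, and let $v_t=\sum_{t'<t}y_{t'}$. Since $v_0=v_T=0$ and $|y_t|\le\Gamma$, we have $|v_t|\le\Gamma a_t$. Define the midpoints $\bar v_t=(v_t+v_{t+1})/2$ and $\bar s_t=(s_t+s_{t+1})/2$. Then

$$
|\bar v_t|\le\Gamma\kappa_t,\qquad p_t=\overline\lambda-c\bar s_t-c\kappa_tx_t .
$$

We use three identities:

$$
\begin{aligned}
(\overline\lambda-c\bar s_t)x_t&=\Phi(s_{t+1})-\Phi(s_t),\\
\bar s_ty_t+\bar v_tx_t&=s_{t+1}v_{t+1}-s_tv_t,\\
2\bar v_ty_t&=v_{t+1}^2-v_t^2 .
\end{aligned}
$$

The right sides of the last two sum to zero over the frame. With $\sum_ty_t=0$, the first two give

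$$
\sum_tp_t(x_t-y_t)=\Phi(s_T)-\Phi(s_0)+c\sum_t\big[(\kappa_ty_t-\bar v_t)x_t-\kappa_tx_t^2\big].
$$

Maximize each bracket over $x_t\in\mathbb R$, and then use the third identity to remove the cross term. The last sum is at most

$$
\sum_t\frac{(\kappa_ty_t-\bar v_t)^2}{4\kappa_t}=\frac14\sum_t\Big(\kappa_ty_t^2+\frac{\bar v_t^2}{\kappa_t}\Big)\le\frac{\Gamma^2}2\sum_t\kappa_t .
$$

Finally, $\sum_t\kappa_t=\sum_{i=0}^Ta_i=\lfloor T^2/4\rfloor$. ∎

## Appendix E: Proof of Theorem 1

Feasibility follows from Lemma 3 and Proposition 1. Let $\{y_t\}$ be the level changes of optimal benchmark schedules. Let $\nu_m$ be the average of $|y_t|$ over frame $m$, and $\nu$ the average of $|x_t|$ over the horizon.

*1) Usage cost:* We show that any sequence $x_t\in[-\Gamma,\Gamma]$ driving (7) satisfies

$$
T_oC(\nu)-T\sum_mC(\nu_m)\le\sum_t\mu_t(|x_t|-|y_t|)+\frac{L^2}{2\alpha}+\frac{\alpha\Gamma^2TT_o}2. \tag{16}
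$$

If $L=0$, then $C$ is constant and $\mu_t=0$, so the last two terms are unnecessary.

For $a\in[0,\Gamma]$, let $\psi(\mu,a)=\min_{\gamma\in[0,\Gamma]}\{C(\gamma)+\mu(a-\gamma)\}$. This function is affine in $a$ with slope $\mu$, is $\Gamma$-Lipschitz in $\mu$, and is at most $C(a)$. Choose a subgradient $\mu^*\in[0,L]$ of $C$ at $\nu$, so that $\psi(\mu^*,\nu)=C(\nu)$.

Put $\xi_t=|x_t|-\gamma_t\in[-\Gamma,\Gamma]$. Projection is nonexpansive, so

$$
(\mu_{t+1}-\mu^*)^2\le(\mu_t-\mu^*)^2+2\alpha\xi_t(\mu_t-\mu^*)+\alpha^2\Gamma^2 .
$$

The choice of $\gamma_t$ gives $\psi(\mu^*,|x_t|)\le\psi(\mu_t,|x_t|)+\xi_t(\mu^*-\mu_t)$. Summing over $t$,

$$
T_oC(\nu)\le\sum_t\psi(\mu_t,|x_t|)+\frac{L^2}{2\alpha}+\frac{\alpha\Gamma^2T_o}2 .
$$

Within frame $m$ we have $|\mu_{mT+i}-\mu_{mT}|\le\alpha\Gamma i$. Therefore

$$
\sum_{t\in\text{frame }m}\psi(\mu_t,|y_t|)\le T\psi(\mu_{mT},\nu_m)+\frac{\alpha\Gamma^2T(T-1)}2\le TC(\nu_m)+\frac{\alpha\Gamma^2T(T-1)}2 .
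$$

Since $\psi(\mu_t,|x_t|)-\psi(\mu_t,|y_t|)=\mu_t(|x_t|-|y_t|)$, the last two displays prove (16).

*2) Total cost:* Proposition 1 gives $T_o\mathbb E[u]\le\sum_t\hat f_t(x_t)+T_oC(\nu)+L\sigma$. Lemmas 1 and 2 give $T\sum_mu_m^{\rm opt}\ge\sum_t\hat f_t(y_t)+T\sum_mC(\nu_m)$. With (16),

$$
T_o\mathcal G\le\sum_t[h_t(x_t)-h_t(y_t)]+L\sigma+\frac{L^2}{2\alpha}+\frac{\alpha\Gamma^2TT_o}2. \tag{17}
$$

Apply (9) and sum Lemma 4 over the frames. Since $0\le\Phi'\le\overline\lambda$ on $[0,\tilde B]$,

$$
\sum_t[h_t(x_t)-h_t(y_t)]\le\overline\lambda\tilde B+\frac{Mc\Gamma^2}2\Big\lfloor\frac{T^2}4\Big\rfloor. \tag{18}
$$

Substituting (18) into (17) proves (11). ∎

## Appendix F: Proof of Theorem 2

*1) Slots:* Take $W_t=S_t=0$, so that $I_t=[-\Gamma,\Gamma]$ and $f_t(0)=0$. For $\pi\in[\underline\lambda,\overline\lambda]$, define two kinds of slot.

- A *buy slot at* $\pi$ has $P_b=\eta_c(\pi-C_{\rm rc}/\Gamma)$ and $P_s=P_0$.
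- A *sell slot at* $\pi$ has $P_s=(\pi+C_{\rm dc}/\Gamma)/\eta_d$ and $P_b=P_1$.

Both satisfy $P_0\le P_s\le P_b\le P_1$. In a buy slot, $f(x)=\pi x+C_{\rm rc}(1-x/\Gamma)$ for $x>0$, and $f(x)\ge\eta_dP_0x\ge\pi x$ for $x<0$. In a sell slot, $f(x)=\pi x+C_{\rm dc}(1+x/\Gamma)$ for $x<0$, and $f(x)\ge P_1x\ge\pi x$ for $x>0$.

Thus $f(x)\ge\pi x$ always, with equality at $x=\Gamma$ in a buy slot and at $x=-\Gamma$ in a sell slot. For an ideal battery we use *two-sided slots* instead. These have $P_b=P_s=\pi$ and $f(x)=\pi x$.

*2) Random inputs:* Let $\varepsilon=\Lambda/n$. Let $\pi_0,\dots,\pi_M$ be a random walk on $\{\underline\lambda+j\varepsilon:0\le j\le n\}$ that moves to a uniformly chosen neighbor at each step. Start it in its stationary law, which gives mass $1/(2n)$ to each endpoint and $1/n$ to each interior point. Frame $m$ has two parts.

- For an ideal battery, the first part is $q$ two-sided slots at $\pi_m$. The remaining slots are two-sided at $\pi_{m+1}$.
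- Otherwise, the first part is $q$ buy slots followed by $q$ sell slots, all at $\pi_m$. The remaining slots are at $\pi_{m+1}$. They are sell slots if $\pi_{m+1}>\pi_m$ and buy slots if not.

In both cases the second part has at least $q$ slots.

*3) Benchmark:* If the walk rises, the benchmark charges $H$ in the first part and discharges $H$ in the second, at full rate. If it falls, the benchmark does the reverse. Hence $Tu_m^{\rm opt}\le-H\varepsilon$. This schedule has range $H\le B$, and it is feasible from a half-full battery whenever $B\ge2H$.

*4) Real-time policy:* Let $b^{(m)}$ be the policy's level between the two parts of frame $m$. Using $f(x)\ge\pi x$ and summing by parts,

$$
T_ou\ge\pi_Mb_{T_o}-\pi_0b_0-\sum_{m=0}^{M-1}(\pi_{m+1}-\pi_m)b^{(m)} .
$$

The level $b^{(m)}\in[0,B]$ is determined by $\pi_0,\dots,\pi_m$ and the policy's random choices. Given these, the mean of $\pi_{m+1}-\pi_m$ is $\varepsilon$ at the lower endpoint, zero in the interior, and negative at the upper endpoint. Each term of the sum therefore has expectation at most $\varepsilon B/(2n)$.

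Averaged over the random inputs, the gap is at least

$$
\frac\varepsilon T\Big(H-\frac B{2n}\Big)-\frac{\overline\lambda B}{T_o},
$$

which equals the right side of (15). Some fixed input sequence gives at least this average.

*5) Strict prices:* For small $\delta>0$, replace $P_s$ by $(1-\delta)P_s+\delta P_0$ and $P_b$ by $(1-\delta)P_b+\delta P_1$. Then $P_s<P_b$, and each $f_t$ changes uniformly by $O(\delta)$. The first part of frame $m$ still depends only on $\pi_m$. The argument above loses only $O(\delta)$, and we let $\delta\to0$. ∎

## Appendix G: Proof of Theorem 3

The decision $x_t$ lies between $0$ and $\bar x_t\in I_t$, and $s_t\in[0,\tilde B]$. So Proposition 1 and (17) apply. Inequality (18) holds for the simulated battery $j=T$, since its proof allows any prices $\mu_t\ge0$. It remains to compare $x_t$ with $x_t^j$ for a fixed $j$.

*1) Averaging:* Subtracting $h_t(0)$ from all losses does not change the weights. By Lemma 3, the resulting losses lie in $[-K,K]$ with $K=\overline\lambda\Gamma$. For such losses and at most $T_o$ experts, exponential weights has regret at most $\ln T_o/\beta+\beta K^2T_o/2$ [22, Theorem 2.2]. By convexity of $h_t$,

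$$
\sum_th_t(\bar x_t)\le\sum_th_t(x_t^j)+\frac{\ln T_o}\beta+\frac{\beta K^2T_o}2. \tag{19}
$$

*2) Projection:* Let $o_t=[x_t-\bar x_t]^+$ be the discharge removed by the projection. The function $h_t$ is nondecreasing for $x>0$ and has slopes at most $\overline\lambda$ for $x<0$. Hence $h_t(x_t)\le h_t(\bar x_t)+\overline\lambda o_t$.

Put $\omega_t=\sum_iw_t^is_t^i$ and $D_t=[\omega_t-s_t]^+$, so that $D_0=0$. Let $\omega_t'=\omega_t+\bar x_t=\sum_iw_t^is_{t+1}^i\in[0,\tilde B]$. We claim

$$
[\omega_t'-s_{t+1}]^+\le D_t-o_t .
$$

If the projection is inactive, both sides equal $D_t$. If it acts at $\tilde B$, the left side and $o_t$ are zero. If it acts at $0$, then $0\le\omega_t'-s_{t+1}=\omega_t-s_t-o_t$. This proves the claim.

The weight update gives $w_{t+1}^i\ge e^{-2\beta K}w_t^i$. Successive weight vectors are thus within total variation distance $2\beta K$, and $\omega_{t+1}-\omega_t'\le2\beta K\tilde B$. Therefore $D_{t+1}\le D_t-o_t+2\beta K\tilde B$, which gives $\sum_to_t\le2\beta K\tilde BT_o$.

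Combining this with (19),

$$
\sum_t[h_t(x_t)-h_t(x_t^j)]\le\frac{\ln T_o}\beta+\frac{\beta AT_o}2=\sqrt{2AT_o\ln T_o}.
$$

Take $j=T$, add (18), and substitute into (17). ∎

## Appendix H: Proof of Proposition 2

In this proof let $\sigma=(T+1)\Gamma/2$, $\tilde B=B-2\sigma$, $c=\Lambda/\tilde B$ and $\tau=\sqrt T$. Start from $x_0=0$, $s_0=b_0-\sigma$ and $\mu_0=0$. With $p_t$ from (8), set

$$
X_t\in\arg\min_{X\in I_t}\{f_t(X)+\mu_t|X|-p_tX\},\qquad s_{t+1}=s_t+x_t,\qquad x_{t+1}=x_t+\frac{X_t-x_t}\tau .
$$

Drive (7) by $X_t$, with $\alpha$ as in Theorem 1. By induction, $|x_t|\le\Gamma$ and $b_t=\sigma+s_t+\tau x_t$.

*1) Feasibility:* If $X_t>0$, comparison with $X=0$ and (4) give $p_t\ge\underline\lambda$, that is, $s_t+k_tx_t\le\tilde B$. Both $\tau$ and $k_t$ lie in $[1,(T+1)/2]$, so

$$
b_{t+1}\le\sigma+\tilde B+(|\tau-k_t|+1)\Gamma\le B .
$$

Symmetrically, $X_t<0$ implies $b_{t+1}\ge0$. In particular, $s_t$ is bounded independently of $T_o$.

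*2) Cost:* The choice of $X_t$ gives

$$
f_t(X_t)+\mu_t|X_t|-f_t(y_t)-\mu_t|y_t|\le p_t(x_t-y_t)+\tau p_t(x_{t+1}-x_t).
$$

By Lemma 4, the first term on the right contributes at most $c\Gamma^2T/8$ per slot in the limit. For the second term, split $p_t$ as in (8). Summation by parts gives

$$
\sum_t(\overline\lambda-cs_t)(x_{t+1}-x_t)=(\overline\lambda-cs_{T_o})x_{T_o}+c\sum_tx_tx_{t+1}\le O(1)+c\Gamma^2T_o .
$$

Using $x_0=0$, $|k_{t+1}-k_t|\le1$, $k_t\le T/2$ and $|x_{t+1}-x_t|\le2\Gamma/\tau$,

$$
-\sum_tk_tx_t(x_{t+1}-x_t)=\frac12\sum_tk_t(x_t^2-x_{t+1}^2)+\frac12\sum_tk_t(x_{t+1}-x_t)^2\le\frac32\Gamma^2T_o .
$$

The second term thus contributes at most $\frac52c\Gamma^2\sqrt T$ per slot in the limit. Applying (16) to $\{X_t\}$ completes the proof. ∎
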